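# The Exact Threshold for Multi-Stage Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $s$-sparse signal $\beta^*$ from $y=X\beta^*+\varepsilon$, where $X\in\mathbb R^{n\times m}$ is a fixed design with columns of length at most one. Multi-stage methods are known to remove the bias of the Dantzig selector and LASSO. Can they also succeed on designs where these estimators fail, and by how much?

We answer this question in terms of the magnitudes of the signal. Let $\mu$ be the smallest eigenvalue of a Gram matrix formed by the true features and at most $l$ others, and let

$$r=\max_J\frac{\|\beta^*_J\|_1^2}{\|\beta^*_J\|_2^2}\le s .$$

For large $s$, a single symmetric convex penalty has the threshold $\mu=s/(s+l)$, whatever the magnitudes. We show that a multi-stage method lowers it to

$$\mu=\frac{r}{r+l}.$$

Above this value the method converges linearly, pays the factor $\sqrt{\log m}$ only for weak entries, and yields the oracle solution when all entries are strong. We then prove that this threshold is exact. Under the randomized exponential time hypothesis, for every fixed list of rational magnitudes, no polynomial-time algorithm succeeds on all designs below it, even without noise.

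**Keywords:** multi-stage, sparse signal recovery, sparse eigenvalue, oracle solution, computational threshold

## 1. Introduction

The basic tools for recovering a sparse vector from linear observations are LASSO (Tibshirani, 1996) and the Dantzig selector (Candès and Tao, 2007). Liu, Wonka and Ye (2012) proposed running them in stages, so that the features selected in one stage improve the estimate in the next. They reduced the leading term of the $\ell_2$ error from $\sigma\sqrt{s\log m}$ to $\sigma\sqrt{(s-N)\log m}$, where $N$ counts the strong entries.

They also observed, in their Section 3.2, that the condition on the design becomes easier to meet once some true features are known. Their final guarantees do not benefit from this, because the first stage must already satisfy the full condition. This leaves a basic question: *how much can the interplay of selection and estimation weaken the condition on the design, and can any efficient method do better?*

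### 1.1 Contributions

Write $\mu_{F,l}$ for the eigenvalue described in the abstract. For large $s$, with $l$ proportional to $s$, we obtain the following thresholds.

| Method | Threshold for $\mu_{F,l}$ |
|---|---|
| One symmetric convex penalty | $s/(s+l)$ |
| The multi-stage method of Section 2 | $r/(r+l)$ |
| The best polynomial-time algorithm, under randomized ETH | $r/(r+l)$ |
| Exhaustive search, when $l\ge s$ | $0$ |

The main contributions are the two middle rows.

1. Multiple stages replace $s$ by $r$ in the design condition. The ratio $s/r$ can be arbitrarily large.
2. Under this weaker condition, the $\sqrt{s-N}$ bound and the oracle property hold with a signal strength requirement of order $\sigma\sqrt{\log m}$.
3. The constant cannot be improved by any polynomial-time algorithm, even one that is told the magnitudes. The proof is a worst-case reduction from 3-SAT.

### 1.2 Related Work

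Oracle properties under $\ell_2$ conditions were proved for the minimax concave penalty (MCP) by C.-H. Zhang (2010), for multi-stage convex relaxation by T. Zhang (2010, 2013), and for path following by Wang et al. (2014). Feng and Zhang (2019) obtained them under the restricted eigenvalue condition of Bickel et al. (2009) alone. Our stage is their local convex approximation step applied to MCP, so the step itself is not new. Their condition implies that $\ell_1$ minimization already recovers the noiseless signal. Our analysis also covers designs on which it does not.

Unequal magnitudes are known to help iterative support detection (Wang and Yin, 2010), reweighted $\ell_1$ minimization on Gaussian designs (Khajehnejad et al., 2010), and orthogonal matching pursuit (Davenport and Wakin, 2010; Herzet et al., 2016). Wen et al. (2020) used $\ell_1/\ell_2$ ratios of subvectors to analyze matching pursuit on Gaussian designs. These results concern particular algorithms, as do the sharp isometry bounds of Cai and Zhang (2014).

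Lower bounds for all efficient algorithms begin with Natarajan (1995). Y. Zhang et al. (2014) showed that a dependence on the restricted eigenvalue is unavoidable in prediction. Lin et al. (2026) established the exponent of the condition number in sparse least squares under a small-set expansion hypothesis. Kelner et al. (2024) and Buhai et al. (2024) gave average-case evidence of hardness by hiding a sparse vector near the kernel of the design; see also Bandeira et al. (2020). We use the same geometric idea in a worst-case reduction. To our knowledge, no earlier work identifies an exact computational threshold for fixed designs as a function of the signal.

### 1.3 Definitions, Notations, and Basic Assumptions

Let $F$ be the support of $\beta^*$, let $s=|F|$, and let $\bar F$ be the complement of $F$. The oracle solution $\bar\beta$ is the least squares estimate supported on $F$. As in Belloni and Chernozhukov (2013), define

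$$\mu_{F,l}=\min\{\|Xh\|_2^2:\ \|h\|_2=1,\ \|h_{\bar F}\|_0\le l\}.$$

This is at least the usual sparse eigenvalue of order $s+l$. If $\mu_{F,s}>0$, then $\beta^*$ is the only $s$-sparse solution of $X\beta=X\beta^*$.

We say that $X$ satisfies **condition $C(L,\kappa)$**, with $L,\kappa>0$, if

$$\|h\|_2^2\le\frac{\|Xh\|_2^2}{\kappa}+\frac{\|h_{\bar F}\|_1^2}{L}\qquad\text{for all }h\in\mathbb R^m. \tag{1}$$

The **tail sparsity** of a nonzero vector is

$$r(\beta)=\max_{J:\,\beta_J\ne0}\frac{\|\beta_J\|_1^2}{\|\beta_J\|_2^2}.$$

The maximum is attained by discarding some number of the largest entries (Lemma 8). We write $r=r(\beta^*)$, so $1\le r\le s$.

**Assumption 1** *The signal is nonzero, every column of $X$ has length at most one, and $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma\ge0$.*

This assumption holds throughout. The next one is used only for the computational lower bound.

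**Assumption 2 (randomized ETH)** *For some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $k$ variables in time $O(2^{ck})$.*

### 1.4 Organization

Section 2 describes the algorithm and Section 3 states the results. Section 4 gives examples and Section 5 concludes. Appendix A proves the unconditional results, and Appendix B proves the computational lower bound.

## 2. The Multi-Stage Algorithm

For $u>0$ define the convex function

$$\phi_u(t)=\begin{cases}2u|t|,&|t|\le2u,\\ 2u^2+t^2/2,&|t|>2u.\end{cases}$$

Given the previous estimate $\beta^\circ$, a stage solves the convex quadratic program

$$\min_\beta\ \frac\tau2\|X\beta-y\|_2^2+\sum_{j=1}^m\phi_u(\beta_j)-\langle\beta^\circ,\beta\rangle. \tag{2}$$

For $\beta^\circ=0$ and small entries, this is the LASSO objective. The linear term lowers the penalty on each feature according to its previous estimate.

**Algorithm 1** Multi-Stage Recovery

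**Require:** $X$, $y$, $\lambda\ge0$, $\kappa>0$, $\theta\in(0,1/2]$

1. Set $\alpha=\theta/22$, $\tau=1/(\alpha\kappa)$ and $u_*=\lambda/(\alpha^2\kappa)$.
2. Set $\hat\beta^{(0)}=0$ and $u_0=u_*+(\|X^Ty\|_2+\sqrt m\,\lambda)/\kappa$.
3. For $i=0,1,\dots$, let $\hat\beta^{(i+1)}$ be any solution of (2) with $u=u_i$ and $\beta^\circ=\hat\beta^{(i)}$, and set $u_{i+1}=\max\{(1-\theta/2)u_i,\,u_*\}$.

The algorithm does not use $s$, $r$ or $L$.

## 3. Main Results

We first explain where $r$ comes from. We then give the recovery guarantees and the matching lower bound.

### 3.1 Motivation

Consider one noiseless stage in which the observations are imposed as a constraint.

**Theorem 1** *Suppose that $\sqrt L\|h\|_2\le\|h_{\bar F}\|_1$ for all $h\in\ker X$, and that $\|\beta^\circ-\beta^*\|_2\le u\sqrt L$. If $\hat\beta$ minimizes $\sum_j\phi_u(\beta_j)-\langle\beta^\circ,\beta\rangle$ subject to $X\beta=X\beta^*$, then*

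$$\|\hat\beta-\beta^*\|_2\le\frac rL\cdot u\sqrt L .$$

Each stage thus multiplies the error bound by $r/L$. The parameter $L$ is controlled by the sparse eigenvalue through Maurey's sampling argument, in the form used by Oliveira (2016) and Lecué and Mendelson (2017).

**Lemma 2** *If $l\ge2$ and $\mu_{F,l}\ge\mu$ with $0<\mu<1$, then $C(L,\mu/2)$ holds with $L=(l-1)\mu/(1-\mu)$. In particular, $L>r$ whenever $\mu>r/(r+l-1)$.*

### 3.2 Comparison with Dantzig Selector and LASSO

If $L>s$, then (1) gives $\|h_F\|_1<\|h_{\bar F}\|_1$ for every nonzero $h\in\ker X$. Hence $\ell_1$ minimization recovers the noiseless signal when $\mu_{F,l}>s/(s+l-1)$. No symmetric convex penalty improves this bound asymptotically, even if it is tailored to the magnitudes.

**Theorem 3** *Fix the $s$ nonzero entries of $\beta^*$ and an integer $l\ge1$. For all large $m$, there are a design $X$ and a vector $\beta'\ne\beta^*$ such that*

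$$\mu_{F,l}\ge\frac{s}{(1+\sqrt{s+l})^2},\qquad X\beta'=X\beta^*,\qquad P(\beta')\le P(\beta^*)$$

*for every convex function $P$ that is invariant under permutations and sign changes.*

These designs violate every condition that guarantees noiseless recovery by the Dantzig selector, including those of Liu et al. (2012).

### 3.3 Signal Recovery

Fix $\eta\in(0,1)$ and take $\lambda=\sigma\sqrt{2\log(2m/\eta)}$, so that

$$u_*=\frac{484}{\theta^2\kappa}\,\sigma\sqrt{2\log(2m/\eta)} .$$

Let $G=\{j:|\beta_j^*|>3u_*\}$ be the set of strong entries, and let $N=|G|$.

**Theorem 4** *Suppose that $C(L,\kappa)$ holds and $r\le(1-\theta)L$.*

*(1) If $\sigma=0$, then $\|\hat\beta^{(i)}-\beta^*\|_2\le\sqrt{2r}\,(1-\theta/2)^iu_0$ for all $i$.*

*(2) If $\sigma>0$, put $i_0=\lceil(2/\theta)\log(u_0/u_*)\rceil$. With probability at least $1-\eta$, for all $k\ge0$,*

$$\|\hat\beta^{(i_0+k)}-\beta^*\|_2\le\Big(\sqrt{2\min\{s-N,r\}}+2^{-k}\sqrt{2r}\Big)u_*+\Delta,$$

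*where $\Delta=\|(X_G^TX_G)^{-1}X_G^T\varepsilon\|_2$ satisfies $\mathbb E\Delta^2\le\mathbb E\|\bar\beta-\beta^*\|_2^2$.*

Here $\Delta=0$ if $G$ is empty. Only logarithmically many stages are needed.

### 3.4 Feature Selection and the Oracle Solution

**Theorem 5** *In the setting of Theorem 4(2), take $2^k\ge\sqrt{8r}$ and let $\hat F=\{j:|\hat\beta_j^{(i_0+k)}|>u_*\}$. With probability at least $1-\eta$,*

$$|\hat F\setminus F|+|G\setminus\hat F|\le2(s-N).$$

*In particular, if $N=s$, then $\hat F=F$ and least squares on $\hat F$ returns the oracle solution.*

### 3.5 The Limit for All Efficient Algorithms

A **profile** is a finite list $\omega=(\omega_1,\dots,\omega_k)$ of positive rationals, with repetitions allowed. A signal has profile $\omega$ if its nonzero entries consist of some number of copies of this list. For all such signals, $r/s$ equals $\varrho(\omega):=r(\omega)/k$ by Lemma 8.

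For $t>0$ and $\mu\in(0,1)$, let $\mathrm{Rec}(\omega,t,\mu)$ be the following problem. The input consists of $s$, a rational design $X$ with columns of length at most one, and $y=X\beta^*$. It is promised that $\beta^*$ has profile $\omega$ and that $\mu_{F,\lfloor ts\rfloor}\ge\mu$. The task is to estimate $\beta^*$. An algorithm need only work for sufficiently large $s$.

**Theorem 6** *Suppose that Assumption 2 holds. For every profile $\omega$ there is $c(\omega)>0$ with the following property. If*

$$\mu<\frac{\varrho(\omega)}{\varrho(\omega)+t},$$

*then no randomized polynomial-time algorithm achieves $\|\hat\beta-\beta^*\|_2\le c(\omega)\|\beta^*\|_2$ with probability at least $2/3$ on every instance of $\mathrm{Rec}(\omega,t,\mu)$.*

An algorithm can add its own noise, so noisy observations do not make the problem easier. For $t\ge1$ the signal is identifiable, and the obstruction is purely computational.

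**Corollary 7** *Fix $\omega$ and $t$, and let $\mu^*=\varrho(\omega)/(\varrho(\omega)+t)$. If $\mu>\mu^*$, then $\mathrm{Rec}(\omega,t,\mu)$ can be solved exactly in polynomial time. If $\mu<\mu^*$, then under Assumption 2 it cannot be solved in polynomial time even to relative error $c(\omega)$.*

By Lemma 2, the hard designs satisfy (1) with $L/r$ arbitrarily close to one and with $\kappa$ independent of the dimension. The threshold $L=r$ in Theorem 4 is therefore exact as well.

## 4. Examples

Take $l=s$ with $s$ large. A single convex stage then has threshold $1/2$ for every signal.

**Equal magnitudes.** Here $r=s$. The threshold remains $1/2$, and no efficient method gains anything.

**Evenly spaced magnitudes.** For magnitudes $1,2,\dots,s$, we have $r=3s(s+1)/(4s+2)\approx3s/4$. Algorithm 1 succeeds above $3/7$. This case corresponds to the uniform amplitudes in the simulations of Liu et al. (2012).

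**Geometric decay.** For magnitudes $a,a^2,\dots,a^s$ with $0<a<1$, we have $r\le(1+a)/(1-a)$. An eigenvalue of order $1/s$ suffices.

## 5. Conclusion

Multiple stages replace the sparsity of a signal by its tail sparsity in the design condition, while retaining the oracle property. Under randomized ETH, no efficient method gains more. The lower bound concerns worst-case designs, fixed profiles, and the eigenvalue $\mu_{F,l}$ at the true support. Stronger assumptions on the design may lead to other thresholds.

## Appendix A.

We first prove two elementary lemmas, and then Theorem 1, Lemma 2 and Theorem 3. Lemma 10 extends the contraction to a noisy stage and yields Theorems 4 and 5.

Put $\psi_u(t)=|t|(2u-|t|)_+$. This function is $2u$-Lipschitz and bounded by $u^2$.

**Lemma 8** *We have $r(\beta)=\max_{u>0}u^{-2}\sum_j\psi_u(\beta_j)$. The maximum defining $r(\beta)$ is attained at a set of the form $\{j:|\beta_j|<2u\}$.*

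**Proof** We have $\sum_j\psi_u(\beta_j)=\max_J(2u\|\beta_J\|_1-\|\beta_J\|_2^2)$, with the maximum attained at $J=\{j:|\beta_j|<2u\}$. If $\beta_J\ne0$, then

$$2u\|\beta_J\|_1-\|\beta_J\|_2^2\le u^2\,\|\beta_J\|_1^2/\|\beta_J\|_2^2,$$

with equality at $u=\|\beta_J\|_2^2/\|\beta_J\|_1$. Both claims follow. ■

**Lemma 9** *Let $b,M\in\mathbb R$, let $g\in\partial\phi_u(b)$, and put $f(t)=\phi_u(t)-Mt$. Then $|g-b|\le2u$ and*

$$(g-M)(b-M)\ge f(b)-f(M)\ge(2u-|M|)_+|b|-\psi_u(M).$$

**Proof** If $b\ne0$, then $g=\operatorname{sgn}(b)\max\{2u,|b|\}$. If $b=0$, then $|g|\le2u$. This gives $|g-b|\le 2u$.

The first displayed inequality is the convexity of $f$. If $|M|\le2u$, then $f(M)=\psi_u(M)$, and $\phi_u(b)\ge2u|b|$ gives $f(b)\ge(2u-|M|)|b|$. If $|M|>2u$, then $f'(M)=0$, so $f(b)\ge f(M)$. ■

**Proof of Theorem 1:** Let $h=\hat\beta-\beta^*$. Compare the objective values at $\hat\beta$ and $\beta^*$, and apply Lemma 9 with $M=\beta_j^*$. With Lemma 8 this gives

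$$2u\|h_{\bar F}\|_1-ru^2\le\langle\beta^\circ-\beta^*,h\rangle\le u\sqrt L\|h\|_2 .$$

Since $\|h_{\bar F}\|_1\ge\sqrt L\|h\|_2$, we obtain $\sqrt L\|h\|_2\le ru$. ■

**Proof of Lemma 2:** Let $a=\|h_{\bar F}\|_1$. The case $a=0$ is immediate. Otherwise, let $\xi_1,\dots,\xi_l$ be independent vectors, each equal to $a\operatorname{sgn}(h_j)e_j$ with probability $|h_j|/a$ for $j\in\bar F$. The vector $x=h_F+l^{-1}\sum_i\xi_i$ has mean $h$ and at most $l$ nonzero entries outside $F$. Therefore

$$\|Xh\|_2^2+\frac{a^2}l\ge\mathbb E\|Xx\|_2^2\ge\mu\,\mathbb E\|x\|_2^2=\mu\Big(\|h\|_2^2+\frac{a^2-\|h_{\bar F}\|_2^2}{l}\Big).$$

Thus $\mu(1-1/l)\|h\|_2^2\le\|Xh\|_2^2+(1-\mu)a^2/l$, which implies the claim. ■

**Proof of Theorem 3:** After changing signs of columns, we may assume $\beta^*\ge0$. Put $h=-\mathbf 1_F+\frac{s}{m-s}\mathbf 1_{\bar F}$ and $\gamma=1/(1+\sqrt{s+l})$. Choose $X$ with

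$$X^TX=(1-\gamma)\big(I-hh^T/\|h\|_2^2\big)+\gamma\mathbf 1\mathbf 1^T .$$

Its columns have length at most one, and $Xh=0$.

On $F$ together with any $l$ other indices, this matrix converges as $m\to\infty$ to $(1-\gamma)(I-\mathbf 1_F\mathbf 1_F^T/s)+\gamma\mathbf 1\mathbf 1^T$. The eigenvalues of the limit are $1-\gamma$ and those of

$$\begin{pmatrix}\gamma s&\gamma\sqrt{sl}\\ \gamma\sqrt{sl}&1-\gamma+\gamma l\end{pmatrix}.$$

All of them strictly exceed the ratio of determinant to trace of this $2\times2$ matrix, which is $s/(1+\sqrt{s+l})^2$. This proves the eigenvalue bound for large $m$.

For small $a>0$, the vector $\beta'=\beta^*+ah$ is majorized by $\beta^*$. It is therefore a convex combination of permutations of $\beta^*$, and $P(\beta')\le P(\beta^*)$. ■

For the rest of this appendix, assume the hypotheses of Theorem 4. Condition (1) persists when $L$ decreases, so we take $L=r/(1-\theta)\in[1,2r]$. It also implies $X_F^TX_F\succeq\kappa I$ and $\kappa\le1$.

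Define $\tilde\beta$ by $\tilde\beta_G=\beta_G^*+(X_G^TX_G)^{-1}X_G^T\varepsilon$ and $\tilde\beta_j=\beta_j^*$ for $j\notin G$. Put

$$\xi=\tau X^T(y-X\tilde\beta),\qquad\nu=\tau\lambda=\alpha u_* .$$

The residual $y-X\tilde\beta$ is the projection of $\varepsilon$ onto the orthogonal complement of the columns in $G$. Hence $\xi_G=0$.

The $m$ variables $\xi_j$ for $j\notin G$ and $\tilde\beta_j-\beta_j^*$ for $j\in G$ are centered Gaussians with standard deviation at most $\tau\sigma$. By a union bound, with probability at least $1-\eta$,

$$\|\xi\|_\infty\le\nu\quad\text{and}\quad\|\tilde\beta-\beta^*\|_\infty\le\nu. \tag{3}$$

If $\sigma=0$, then (3) always holds.

**Lemma 10** *Assume (3). Let $u>0$ satisfy $u\ge u_*$, and suppose that $e:=\|\beta^\circ-\tilde\beta\|_2\le u\sqrt L$. Put $J=\{j\in F:|\beta_j^*|\le3u\}$ and $r_u=\min\{r,|J|\}$. Every solution $b$ of (2) satisfies*

$$\|b-\tilde\beta\|_2\le(1-\theta/2)u\sqrt L\qquad\text{and}\qquad\|b-\tilde\beta\|_2^2\le\tfrac14e^2+\tfrac32u^2r_u .$$

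**Proof** Let $h=b-\tilde\beta$. Take the inner product of the optimality condition for (2) with $h$. For some $g_j\in\partial\phi_u(b_j)$ this gives

$$\tau\|Xh\|_2^2+\sum_jD_j=\langle\beta^\circ-\tilde\beta,h\rangle,\qquad D_j=(g_j-\tilde\beta_j-\xi_j)h_j. \tag{4}$$

Note that $\nu\le\alpha u$. For $j\notin F$ we therefore have $D_j\ge(2-\alpha)u|h_j|$. For $j\in F$, write $M=\beta_j^*$. We claim that

$$D_j\ge-\psi_u(M)-3\alpha u|M|\,1_{\{j\in J\}}. \tag{5}$$

There are three cases. In the last two, $j\in J$ automatically.

*Case $j\in G$.* Here $\xi_j=0$, so $D_j\ge-\psi_u(\tilde\beta_j)$ by Lemma 9. If $j\notin J$, then $|\tilde\beta_j|\ge2u$ and $\psi_u(\tilde\beta_j)=0$. Otherwise $\psi_u(\tilde\beta_j)\le\psi_u(M)+2u\nu$, and $2u\nu=2\alpha uu_*\le\alpha u|M|$.

*Case $j\notin G$ and $|M|\le u$.* Lemma 9 gives

$$D_j\ge u|b_j|-\psi_u(M)-\nu(|b_j|+|M|)\ge-\psi_u(M)-\alpha u|M| .$$

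*Case $j\notin G$ and $|M|>u$.* Put $M'=M+\xi_j/2$. By Lemma 9 and the Lipschitz bound,

$$D_j=(g_j-M')(b_j-M')+\frac{\xi_j}2(g_j-b_j)-\frac{\xi_j^2}4\ge-\psi_u(M)-3u\nu .$$

Since $3u\nu\le3\alpha u|M|$, this proves (5).

Now $\|\beta_J^*\|_1^2\le r_u\|\beta_J^*\|_2^2\le3ur_u\|\beta_J^*\|_1$, so $\|\beta_J^*\|_1\le3ur_u$. Also $\sum_j\psi_u(\beta_j^*)\le u^2r_u$. Hence $\sum_{j\in F}D_j\ge-(1+9\alpha)u^2r_u$.

Put $x=\|Xh\|_2/\sqrt\kappa$, $z=\|h_{\bar F}\|_1/\sqrt L$ and $\rho=u\sqrt L$. By (1), $\|h\|_2^2\le x^2+z^2$. Thus (4) yields

$$x^2/\alpha+(2-\alpha)\rho z\le e(x+z)+(1+9\alpha)u^2r_u. \tag{6}$$

Use $x^2/\alpha\ge2\rho x-\alpha\rho^2$, together with $e\le\rho$ and $u^2r_u\le(1-\theta)\rho^2$. We obtain

$$x+z\le\frac{1-\theta+10\alpha}{1-\alpha}\,\rho\le(1-\theta/2)\rho,$$

which proves the first bound.

In particular $z\le\rho$, so $(2-\alpha)\rho z-ez\ge(1-\alpha)z^2$. Also $ex\le e^2/8+2x^2$. Substituting both in (6) gives

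$$(1-\alpha)(x^2+z^2)\le e^2/8+(1+9\alpha)u^2r_u .$$

The second bound follows because $\alpha\le1/44$. ■

**Proof of Theorem 4:** Assume (3). Since $\tilde\beta$ is supported on $F$,

$$\kappa\|\tilde\beta\|_2^2\le\|X\tilde\beta\|_2^2=\langle\tilde\beta,X^Ty-\xi/\tau\rangle\le\|\tilde\beta\|_2\big(\|X^Ty\|_2+\sqrt m\,\lambda\big).$$

Thus $\|\tilde\beta\|_2\le u_0\sqrt L$. By induction, the first bound of Lemma 10 gives $\|\hat\beta^{(i)}-\tilde\beta\|_2\le u_i\sqrt L$ for all $i$. This proves part (1).

If $\sigma>0$ and $i\ge i_0$, then $u_i=u_*$ and $|J|=s-N$. Iterating the second bound gives

$$\|\hat\beta^{(i_0+k)}-\tilde\beta\|_2^2\le\big(2r\,4^{-k}+2\min\{s-N,r\}\big)u_*^2. \tag{7}$$

Finally, $\|\tilde\beta-\beta^*\|_2=\Delta$. Eigenvalue interlacing gives

$$\mathbb E\Delta^2=\sigma^2\operatorname{tr}(X_G^TX_G)^{-1}\le\sigma^2\operatorname{tr}(X_F^TX_F)^{-1}=\mathbb E\|\bar\beta-\beta^*\|_2^2.\qquad■$$

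**Proof of Theorem 5:** Under (3), we have $|\tilde\beta_j|\ge2u_*$ on $G$ and $\tilde\beta_j=0$ outside $F$. Each index in $\hat F\setminus F$ or $G\setminus\hat F$ thus contributes at least $u_*^2$ to the left side of (7). The number of these indices is an integer not exceeding $2(s-N)+1/4$. ■

## Appendix B.

We first encode a formula as a system of polynomial identities. Its local solutions index the columns of a matrix. The true solution gives a sparse kernel vector, and the matrix barely shrinks any sparse vector orthogonal to it (Lemma 13). We then impose the prescribed profile on that kernel vector.

The encoding uses standard ideas from probabilistically checkable proofs: routing (Polishchuk and Spielman, 1994), consistency between planes (Raz and Safra, 1997), and the passage from labels to linear equations (Arora et al., 1997). We prove the properties that we need.

We use two results from complexity theory.

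- If 3-CNF formulas on $k$ variables with at most one solution can be decided in randomized time $O(2^{ck})$ for every $c>0$, then Assumption 2 fails (Calabro et al., 2008).
- For every $c>0$, a 3-CNF formula on $k$ variables can be written in time $2^{ck}\mathrm{poly}(k)$ as a disjunction of at most $2^{ck}$ such formulas on the same variables, each with $O_c(k)$ clauses (Impagliazzo et al., 2001).

Together they show that Assumption 2 implies the following statement.

> **(H)** No randomized algorithm running in time $2^{o(M)}$ finds, with probability at least $1/2$, the solution of every uniquely satisfiable 3-CNF formula with $M$ literal occurrences.

Fix such a formula. Asymptotic notation below refers to $M\to\infty$.

### B.1 Polynomial Identities

By adding unit clauses on new variables, assume $M=d^3$. Put $s_0=d^{12}+1$ and choose a prime $q\in[s_0^4,2s_0^4]$. Identify the literal occurrences with $H^3$, where $H=\{0,\dots,d-1\}\subset\mathbb F_q$.

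Let $\pi$ be a permutation of $H^3$ whose cycles are the occurrences of each variable. Let $\pi'$ be one whose cycles are the clauses. Put $e(x)=0$ if the occurrences $x$ and $\pi(x)$ have the same sign, and $e(x)=1$ otherwise. Recording the truth value of each occurrence identifies satisfying assignments with functions $f:H^3\to\mathbb F_q$ such that

$$f^2=f,\qquad(f-f\circ\pi)^2=e,\qquad(1-f)(1-f\circ\pi')(1-f\circ\pi'\circ\pi')=0 .$$

A *line operator in direction* $c\in\{1,2,3\}$ acts on trivariate polynomials by

$$(TP)(x)=\sum_{a\in H}W_a(x)\,P(x^{c\to a}).$$

Here $x^{c\to a}$ is $x$ with its $c$th coordinate replaced by $a$, and the $W_a$ are known polynomials of total degree at most $3d$. We use two kinds.

First, let $W_a$ be the Lagrange polynomial of $a\in H$ in the variable $x_c$, and call the resulting operator $R_c$. Then $R=R_1R_2R_3$ sends $P$ to the unique polynomial of individual degrees less than $d$ that agrees with $P$ on $H^3$.

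Second, suppose that a permutation $\varphi$ of $H^3$ changes only coordinate $c$. Let $W_a$ interpolate the indicator of $\varphi(x)_c=a$. Then $TP=P\circ\varphi$ on $H^3$.

By König's edge coloring theorem, any permutation of a product $U\times V$ factors, in polynomial time, into three permutations that change only the $U$, $V$ and $U$ coordinate, respectively. Applying this twice factors any permutation of $H^3$ into five permutations that each change one coordinate. We thus obtain products $T_\pi$ and $T_{\pi'}$ of five line operators that act on $H^3$ as composition with $\pi$ and $\pi'$.

Extend $e$ by interpolation. The identities

$$RP_1=P_1,\qquad R(P_1^2-P_1)=0,\qquad R\big((P_1-T_\pi P_1)^2-e\big)=0,$$

$$R\big((1-P_1)(1-T_{\pi'}P_1)(1-T_{\pi'}^2P_1)\big)=0$$

have exactly one polynomial solution, the interpolant of the satisfying assignment.

Introduce a new unknown and a defining equation for each intermediate polynomial. This gives a system in $P=(P_1,\dots,P_b)$, where $b$ is an absolute constant. Each equation either applies one line operator or is a pointwise relation of degree at most three. Assign to it the direction of its operator, or direction 1 if it has none. For some $D=O(d)$ with $D\ge3d$, the system has these properties:

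- It has a unique solution $P^*$, whose components have degree at most $D$.
- If $P$ has degree at most $D$, both sides of every equation have degree at most $3D$.
- Whether an equation of direction $c$ holds at $x$ depends only on the values of $P$ on the line through $x$ parallel to axis $c$.

For large $M$, all these degrees are less than $q$.

### B.2 Blocks and Labels

For $i\le s_0$ and $c\in\{1,2,3\}$, choose independently a uniformly random affine plane $\Pi_{i,c}\subset\mathbb F_q^3$ parallel to axis $c$. It is the preimage of a random line of $\mathbb F_q^2$ under projection along that axis. *Block* $i$ has domain $V_i=\Pi_{i,1}\cup\Pi_{i,2}\cup\Pi_{i,3}$.

With probability $1-O(s_0^3/q)$, the planes are in *general position*. By this we mean that, in each direction, any two of the projected lines meet in exactly one point and no three are concurrent, and that no $\Pi_{i,2}$ or $\Pi_{i,3}$ is parallel to axis 1.

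A *label* of block $i$ is a function $\chi:V_i\to\mathbb F_q^b$ such that, for each $c$, its restriction to $\Pi_{i,c}$ has degree at most $D$ and satisfies all equations of direction $c$. A block has at most $Q=q^{3b(D+1)^2}$ labels.

The restriction of $P^*$ is the *true* label of a block, and the other labels are *false*. Let $S$ be the set of the $s_0$ true labels. Two labels are *compatible* if they agree on their common domain. Distinct labels of one block are incompatible.

**Lemma 11** *In general position, any $3D+1$ distinct, pairwise compatible labels are all true. The solution $P^*$ can be computed from them in time $\mathrm{poly}(M)$.*

**Proof** The labels belong to distinct blocks, which we number $1,\dots,3D+1$. Let $\ell_i$ be an affine form defining $\Pi_{i,1}$.

Suppose that $P$ has degree at most $D$ and agrees with $\chi_i$ on $\Pi_{i,1}$ for all $i\le j$. On $\Pi_{j+1,1}$, the difference $\chi_{j+1}-P$ vanishes on $j$ distinct lines. It therefore equals $\ell_1\cdots\ell_j$ times a polynomial of degree at most $D-j$, or is zero. Extend that polynomial to $\mathbb F_q^3$ without raising its degree, and add the product to $P$. Starting from $P=0$ and $j=0$, we obtain a $P$ of degree at most $D$ that agrees with every $\chi_i$ on $\Pi_{i,1}$.

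For $c=2,3$, the difference $\chi_i-P$ vanishes on the $3D+1$ distinct lines $\Pi_{i,c}\cap\Pi_{j,1}$. Hence it vanishes on $\Pi_{i,c}$.

Each equation of the system now holds for $P$ on $3D+1$ distinct planes. Its degree is at most $3D$, so it holds identically. Thus $P=P^*$. ■

Say that block $j$ is *blind* to a set $\mathcal A$ of labels if $\mathcal A$ contains two incompatible labels that agree at every point of $V_j$ in their common domain. Put

$$B=1+\lceil\log_2(s_0^2Q)\rceil=O(d^2\log d).$$

Note that $B\ge3D$.

**Lemma 12** *With probability $1-o(1)$, every set $\mathcal A$ of labels has at most $B|\mathcal A|$ blind blocks.*

**Proof** Consider two incompatible labels. They differ at a point lying on one plane of each. The intersection of these planes contains a line $\Lambda$ through that point, and the labels agree at no more than $D$ points of $\Lambda$.

Choose an axis $c$ not parallel to $\Lambda$. An independent plane $\Pi_{j,c}$ misses $\Lambda$ with probability at most $1/q$, and it contains any given point with probability $1/q$. So block $j$ is blind to the pair with probability at most $(D+1)/q$.

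It suffices to treat sets of size $a$ with $1\le a\le s_0$. Fix the blocks to which the labels belong, in at most $s_0^a$ ways, and condition on their planes. There are then at most $Q^a$ choices of labels.

For each choice, the other blocks are blind independently, each with probability at most $a^2(D+1)/q\le1/(2s_0)$. The probability that at least $a(B-1)$ of them are blind is at most $2^{-a(B-1)}$. The total failure probability is therefore at most $\sum_{a\ge1}s_0^{-a}=o(1)$. The blocks of the labels themselves add at most $a$ to the count. ■

Define a matrix $Z$ with one column for each label. Its rows are indexed by a pair $\{i,j\}$ of blocks together with a function on $V_i\cap V_j$. For each $j\ne i$, the column of a label $\chi$ of block $i$ has the entry

$$\operatorname{sgn}(j-i)/\sqrt{s_0-1}\quad\text{in row }\big(\{i,j\},\,\chi|_{V_i\cap V_j}\big).$$

All other entries are zero, and zero rows are omitted. The matrix is rational, has unit columns, and satisfies $Z\mathbf 1_S=0$. It can be constructed in time $2^{O(d^2\log d)}$ without knowing $S$.

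**Lemma 13** *Fix $K\ge1$ and $\delta\in(0,1)$. With probability $1-o(1)$, every $z$ with $\|z\|_0\le Ks_0$ satisfies*

$$\|Zz\|_2^2\ge(1-\delta)\|z\|_2^2-\frac{(\mathbf 1_S^Tz)^2}{s_0}.$$

**Proof** Assume general position and the conclusion of Lemma 12. Let $\mathcal M$ be the support of $z$. Put $p=\delta/(16BK)$, and form $\mathcal A\subset\mathcal M$ by keeping each label independently with probability $p$. We use $\mathcal A$ to bound two kinds of exceptions.

*Heavy blocks.* Call block $j$ heavy if it has a false label $\chi\in\mathcal M$ that is compatible with at least $2B/p$ other labels of $\mathcal M$. By Chebyshev's inequality, with probability at least $1/2$ the set $\mathcal A$ contains at least $B\ge3D$ of those labels. By Lemma 11, two of them are incompatible, since $\chi$ is false. Both are compatible with $\chi$, so block $j$ is blind to $\mathcal A$. Taking expectations in Lemma 12, the number of heavy blocks is at most $2Bp|\mathcal M|\le\delta s_0/8$.

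*Crowded pairs.* Call an ordered pair $(i,j)$ crowded if at least $3/p^2$ labels of $\mathcal M$ in block $i$ share their restriction to $V_i\cap V_j$ with another such label. There are then at least $1/p^2$ disjoint pairs of labels with equal restrictions. With probability at least $1/2$, one of these pairs is kept. In that case $j$ is blind to the part of $\mathcal A$ in block $i$. Apply Lemma 12 to each part, take expectations, and sum over $i$. The number of crowded pairs is at most $2Bp|\mathcal M|\le\delta s_0/8$.

Delete all rows of $\{i,j\}$ if both blocks are heavy or if either ordering is crowded. This can only decrease $\|Zz\|_2$. Every block belongs to at most $\delta s_0/4\le\delta(s_0-1)/3$ deleted pairs. Split the Gram matrix of the remaining rows, restricted to $\mathcal M$, into four parts.

1. *The diagonal.* Every entry is at least $1-\delta/3$.

2. *Pairs of distinct true labels.* Before deletion, these contribute
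$$-\frac{(\mathbf 1_S^Tz)^2-\|z_S\|_2^2}{s_0-1}\ge-\frac{(\mathbf 1_S^Tz)^2}{s_0}$$
to the quadratic form. Deletion changes this part by a symmetric matrix with absolute row sums at most $\delta/3$, hence with operator norm at most $\delta/3$.

3. *Other pairs from different blocks.* An entry is nonzero only for a compatible pair, and then has modulus $1/(s_0-1)$. Suppose that a false label of block $i$ is compatible with the true label of block $j$. Then $j$ is blind to that false label together with the true label of block $i$. So each false label is compatible with at most $2B$ true labels. A surviving pair of false labels has a member outside the heavy blocks, and that member has fewer than $2B/p$ compatible partners. There are therefore $O(s_0B^2)$ nonzero entries, and the squared Frobenius norm is $O(B^2/s_0)$.

4. *Pairs of distinct labels of one block.* This part is block diagonal. By Lemma 12, its entries lie in $[0,2B/(s_0-1)]$. Since crowded pairs were deleted, the entries of each diagonal block sum to at most $(3/p^2)^2$. Each diagonal block thus has squared Frobenius norm $O(B^5/s_0)$.

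Since $B^5=O(d^{10}\log^5d)=o(s_0)$, the last two parts have operator norm $o(1)$, uniformly in $\mathcal M$. Adding the four parts proves the lemma. ■

### B.3 Imposing the Profile

**Proof of Theorem 6:** Let $J$ attain $r(\omega)$, and put $c(\omega)=\|\omega_J\|_2/(3\|\omega\|_2)$. We hide the entries indexed by $J$ and reveal the others. Choose a rational $\delta>0$ with $\mu+5\delta\le\varrho(\omega)/(\varrho(\omega)+t)$.

*Construction.* Let $v$ consist of $g$ copies of $\omega_J$, and put

$$\hat v=\frac{v}{\|v\|_2},\qquad w=\mathbf 1-\frac{\|v\|_1}{\|v\|_2^2}\,v,\qquad\gamma=\frac{\delta}{1+\|w\|_\infty^2}.$$

Then $w\perp v$, and $\gamma$ does not depend on $g$. Fix an integer $g\ge2/(\gamma\delta^2)$.

For each label $\chi$, introduce a group of $g|J|$ coordinates, written $x_\chi$. Put $z_\chi=\langle\hat v,x_\chi\rangle$. Stack the rows

$$\sqrt{1-\delta}\,(Z\otimes\hat v^T),\qquad\sqrt{1-\delta}\,\big(I\otimes(I-\hat v\hat v^T)\big),\qquad\sqrt\gamma\,(I\otimes w^T),\qquad\sqrt\gamma\,\mathbf 1^T$$

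to form $X_0$. Then

$$\|X_0x\|_2^2=(1-\delta)\big(\|Zz\|_2^2+\|x\|_2^2-\|z\|_2^2\big)+\gamma\,\Gamma(x), \tag{8}$$

where $\Gamma(x)=(\mathbf 1^Tx)^2+\sum_\chi\langle w,x_\chi\rangle^2$. Each column has squared length $1-\delta+\gamma(1+w_i^2)\le1$ for some $i$.

Each of the four groups of rows is a rational matrix times the square root of a rational constant. Writing that constant as a sum of four rational squares, we may replace the group by four rational ones without changing (8).

Set $\beta_\chi^*=v$ for $\chi\in S$ and $\beta_\chi^*=0$ otherwise. The first three groups of rows annihilate this vector, and its coordinates sum to $s_0\|v\|_1$. Its image under $X_0$ is therefore known without knowing $S$.

Finally, let $X=\operatorname{diag}(X_0,I)$, and place $s_0g$ copies of the remaining entries of $\omega$ on the coordinates of the identity block. The full signal has profile $\omega$, and $y=X\beta^*$ is known. With $k$ the length of $\omega$,

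$$s=s_0gk,\qquad r=s_0g\,r(\omega)=s_0\|v\|_1^2/\|v\|_2^2 .$$

*The eigenvalue.* Let $l=\lfloor ts\rfloor$. As $X$ is block diagonal, it suffices to consider $X_0$. Let $x$ be a unit vector supported on the true groups and on a set $T$ of at most $l$ other coordinates. We show that

$$\|X_0x\|_2^2\ge\frac{r}{r+l}-5\delta. \tag{9}$$

We may assume $\gamma\Gamma(x)\le1$, since otherwise (8) already gives (9).

Put $\zeta=\mathbf 1_S^Tz/\sqrt{s_0}$. The vector $z$ has at most $(1+tgk)s_0$ nonzero entries, and $\|z\|_2\le1$. Lemma 13 with $K=1+tgk$ and (8) give

$$\|X_0x\|_2^2\ge(1-\delta)(1-\delta-\zeta^2). \tag{10}$$

By the definition of $w$,

$$\mathbf 1^Tx=\sqrt r\,\zeta+\sum_{\chi\in S}\langle w,x_\chi\rangle+\sum_{j\in T}x_j .$$

Moreover, $\|x_T\|_2^2\le1-\zeta^2$. The Cauchy–Schwarz inequality now yields

$$|\zeta|\le\sqrt{\frac{(s_0+1)\Gamma(x)}{r}}+\sqrt{\frac lr(1-\zeta^2)}\le\delta+\sqrt{\frac lr(1-\zeta^2)},$$

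where we used $r\ge s_0g$ and the choice of $g$.

Hence $\zeta'=(|\zeta|-\delta)_+$ satisfies $\zeta'^2\le(l/r)(1-\zeta'^2)$, that is, $\zeta'^2\le l/(r+l)$. It follows that $\zeta^2\le l/(r+l)+3\delta$, and (10) gives (9). With probability $1-o(1)$ we have thus constructed an instance of $\mathrm{Rec}(\omega,t,\mu)$.

*Decoding.* Suppose that an algorithm returns $\hat\beta$ with

$$\|\hat\beta-\beta^*\|_2^2\le c(\omega)^2\|\beta^*\|_2^2=s_0\|v\|_2^2/9 .$$

Let $\hat S=\{\chi:\|\hat\beta_\chi\|_2\ge\|v\|_2/2\}$. Each label in the symmetric difference of $\hat S$ and $S$ contributes at least $\|v\|_2^2/4$ to the squared error. So this difference has at most $4s_0/9$ elements. In particular, $|\hat S|\le2s_0$, and $\hat S$ contains at least $3D+1$ true labels.

Enumerate its subsets of size $3D+1$, of which there are $2^{O(d\log d)}$, until a pairwise compatible one is found. Lemma 11 then gives $P^*$ and the satisfying assignment.

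If the recovery algorithm runs in polynomial time, the whole procedure takes time $2^{O(M^{2/3}\log M)}$ and succeeds with probability $2/3-o(1)$. This contradicts (H). ■

**Proof of Corollary 7:** The negative statement is Theorem 6. Let $\mu>\mu^*$; after decreasing it slightly, we may take $\mu$ rational. By Lemma 2, there is a fixed rational $\theta\in(0,1/2]$ such that Theorem 4(1) applies for all large $s$.

Each stage is a convex quadratic program and can be solved in polynomial time. To control bit lengths, round $u_0$ up to an integer, use the ratio $1-\theta/4$ in place of $1-\theta/2$, and round each iterate within Euclidean distance $\theta u_i/4$. Since $L\ge1$, Lemma 10 still gives $\|\hat\beta^{(i)}-\beta^*\|_2\le u_i\sqrt L$.

After polynomially many stages, the error is less than $\min_i\omega_i/2$. The $s$ largest entries then identify $F$, and solving $X_F\beta_F=y$ returns $\beta^*$. ■
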